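# Maximin Optimization Solves the Semidefinite Relaxation in Polylogarithmically Many Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider quadratic objectives with binary weights, and gradient descent-ascent (GDA) on their Lagrangian. This method stores one weight and one multiplier per coordinate. Its stable points are understood when the duality gap is zero, yet in experiments it matches semidefinite relaxation (SDR) well outside that regime. We prove that GDA with a small random perturbation solves SDR on every instance, in a number of iterations that is polylogarithmic in the dimension. The multipliers make the Lagrangian nearly convex and keep it so, and the second moments of the trajectory form the semidefinite solution. An error of $\delta$ times the $\ell_1$ norm of the coefficients takes $O(\delta^{-3}\log^5(n/\delta))$ matrix-vector products and $O(n)$ memory. This is below the $\widetilde O(\delta^{-3.5})$ bound of the dedicated solver of Lee and Padmanabhan.

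## I. Introduction

Detection of binary symbols, regression with one-bit weights and graph partitioning all minimize a quadratic function over $\{\pm1\}^n$. Writing the constraints as $w_i^2=1$ gives a Lagrangian that is linear in the multipliers and non-convex in the weights. Its dual value is the value of semidefinite relaxation (SDR), which replaces the $n$ weights by an $n\times n$ matrix [2], [3].

Chiprut, Globerson and Wiesel [1] proposed to avoid the matrix and run gradient descent-ascent (GDA) on the Lagrangian itself. They asked whether such methods can solve the Lagrangian relaxation. For linear regression with low noise, they showed that the true weights give the only local maximin point. They also observed that the method keeps up with SDR at higher noise, and left the explanation open. Stable points cannot supply this explanation, because with a positive duality gap no binary vector attains the value of the relaxation.

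The iteration goes back to Arrow and Hurwicz [4]. It reappears in neural computation [5] and in models of physical Ising machines [6]. General non-convex theory characterizes its stable points [7], or proves stationarity when the fast player faces a convex problem [8]. Here the fast player's problem is non-convex and may be unbounded. Moreover, GDA can cycle even under a two-sided Polyak–Łojasiewicz condition [9].

Scalable SDR solvers work differently. The Burer–Monteiro method [10] optimizes an $n\times r$ factor. It is generically exact for $r$ of order $\sqrt n$ [11], and this order is necessary [12]. For smaller $r$, the relative error is $O(1/r)$ [13]. Matrix multiplicative weights gives nearly linear time [14], and variance reduction brings its cost to $\widetilde O(\delta^{-3.5})$ passes over the cost matrix [15]. Conditional gradient methods save memory [16], [17]. In particular, Shinde, Narayanan and Saunderson [17] implement Goemans–Williamson rounding in $O(n)$ memory with $\widetilde O(n^3\delta^{-3})$ matrix-vector products.

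The goal of this paper is to show that GDA on a single vector is already a nearly linear time SDR solver. We use constant step sizes, clipped multipliers and a small random perturbation of the gradient. With no assumption of tightness, rank or spectral gap, we prove:

- After a short transient, the Hessian of the Lagrangian in the weights is almost positive semidefinite at every iteration.
- The trajectory gives a feasible and nearly optimal SDR solution, with a dual certificate, after polylogarithmically many iterations.

The main new step is an operator inequality for the change of the Hessian over a short window (Lemma A.2). It follows from two competing estimates on the derivative of the trajectory with respect to a single perturbation. Other ingredients have precedents. Perturbations are used to expose negative curvature in [18]. Monotone variables remove width dependence in [19], and moving resolvent barriers control eigenvalues in [20]. Our final averaging step adapts the convex-concave analysis of [21].

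Section II formulates the method and states the main theorem. Section III treats linear regression. Section IV treats maximum cut and other quadratic constraints. Section V shows that the relaxation degenerates for robust losses. The longer proofs are in the Appendix.

We use the following notation. Products and squares of vectors are entrywise, and $\mathbf 1$ is the all-ones vector. Given positive weights $\pi_i$ that sum to one, we write

$$\langle u,v\rangle=\sum_i\pi_iu_iv_i,\qquad \|u\|^2=\langle u,u\rangle,\qquad \pi_{\min}=\min_i\pi_i .$$

Self-adjointness, operator norms and the order $\succeq$ refer to this inner product. Euclidean and spectral norms are written $\|\cdot\|_2$. The choice $\pi_i=1/n$ gives the Lagrangian of [1], up to scale. Other choices amount to fixed coordinate-wise step sizes.

## II. Quadratic Optimization with Binary Constraints

Let $A$ be self-adjoint and possibly indefinite. We consider

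$$p^*=\min_{w\in\{\pm1\}^n}f(w),\qquad f(w)=\langle w,Aw\rangle-2\langle b,w\rangle,$$

scaled so that $\|A\|\le1$ and $\|b\|\le1$. The Lagrangian, the dual function and the dual value are

$$\mathcal L(w,z)=f(w)+\langle z,w^2-\mathbf 1\rangle,\qquad d(z)=\inf_w\mathcal L(w,z),\qquad d^*=\sup_zd(z).$$

Half the Hessian of $\mathcal L$ in $w$ is $S(z)=A+\operatorname{diag}(z)$.

SDR minimizes $\mathbb Ef(V)$ over random vectors $V$ with $\mathbb EV_i^2=1$ for all $i$. This is a semidefinite program in the first two moments of $V$, and its value is $d^*$ [3]. Every such $V$ satisfies $\mathbb Ef(V)=\mathbb E\mathcal L(V,z)\ge d(z)$ for every $z$. A small gap therefore certifies both $V$ and $z$.

**Definition II.1 (Approximate solution).** A pair $(V,z)$ is an $\omega$-solution of SDR if $\mathbb EV_i^2=1$ for all $i$ and $\mathbb Ef(V)\le d(z)+\omega$.

Write $S_t=S(z_t)$. We analyze alternating GDA:

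$$
\begin{aligned}
z_{t+1}&=\operatorname{clip}_{[-2,2]}\big(z_t+\epsilon(w_t^2-\mathbf 1)\big),\\
w_{t+1}&=w_t-\eta\,(S_{t+1}w_t-b+\xi_t).
\end{aligned}\tag{1}
$$

The vectors $\xi_t$ are independent and uniform on $[-\sigma,\sigma]^n$. The initial point is arbitrary, subject to $\|w_0\|\le1$ and $z_0\in[-2,2]^n$. Define the averages

$$\bar f=\frac1T\sum_{t=0}^{T-1}f(w_t),\qquad s=\frac1T\sum_{t=0}^{T-1}w_t^2,\qquad \bar z=\frac1T\sum_{t=1}^{T}z_t .$$

**Theorem II.2.** There are absolute constants $c,C_0,C>0$ with the following property. Let $0<\sigma\le\delta\le1/2$, and choose

$$\ell\ge C_0\log\frac1{\sigma\pi_{\min}},\qquad \eta=\frac1{80\ell},\qquad \epsilon=\frac{c\,\delta^2}{\ell^5},\qquad T\ge\frac1{\epsilon\delta}.$$

Then, with probability at least $1-Te^{-\ell}$, both of the following hold.

1. For every $t\le T$,
$$S_t\succeq-\max\{\delta,\,4-\epsilon t\}\,I. \tag{2}$$
2. With $\hat z=\bar z+C\delta\mathbf 1$,
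$$\bar f+2\sum_i\pi_i|s_i-1|\ \le\ d(\hat z)+2C\delta\ \le\ d^*+2C\delta. \tag{3}$$

In the applications we take $\sigma=\delta$ and the smallest permitted $\ell$ and $T$. We always have $\pi_{\min}\ge1/(2n)$, so that

$$T=O\big(\delta^{-3}\log^5(n/\delta)\big),$$

and the failure probability is at most $\delta$, by (4) below.

To obtain exact feasibility, put $\hat w_{t,i}=w_{t,i}/\sqrt{s_i}$. Almost surely $s_i>0$. Let $\hat V$ be uniform on $\hat w_0,\dots,\hat w_{T-1}$. We call $\hat V$ the *normalized trajectory*. The next two sections show that the penalty term in (3) pays for this normalization.

The theorem explains the role of oscillation. If $p^*>d^*+2C\delta$, the average loss is below the loss of every binary vector. The iterates then represent a solution of higher rank by visiting different directions over time. Some perturbation is necessary for a result that covers all initial points: if $b=w_0=0$ and $\sigma=0$, the weights never move.

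The main difficulty is the dependence on $n$. A standard two-timescale argument treats $z$ as frozen while $w$ finds a direction of negative curvature. This requires $\epsilon\max_iw_{t,i}^2$ to be small. Since $\max_iw_i^2$ can be as large as $n\|w\|^2$, that argument leads to a dual step polynomially small in $n$. Our proof lets individual multipliers jump upward by a constant in one step. It uses instead the fact that no multiplier can fall by more than $\epsilon$.

## III. Binary Linear Regression

Let $X\in\mathbb R^{m\times n}$ be nonzero, let $y\in\mathbb R^m$, and define

$$\kappa=\max\big\{\|X^TX\|_2,\ \|X^Ty\|_2/\sqrt n\big\}.$$

Throughout this section $\pi_i=1/n$.

**Theorem III.1 (Binary linear regression).** Let $0<\beta\le1/2$. Run (1) with $A=\beta X^TX/\kappa$, $b=\beta X^Ty/\kappa$ and $\delta=\beta^2$. After $O(\beta^{-6}\log^5(n/\beta))$ iterations, with probability at least $1-\beta^2$, the pair $(\hat V,\hat z)$ is an $O(\beta^2)$-solution of SDR. In the units of the loss $\|Xw-y\|_2^2$, its gap is $O(\beta\kappa n)$.

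No model for $y$ is assumed. In the Gaussian experiments of [1], we have $X_{ij}\sim\mathcal N(0,1/n)$ and $m=2n$. There $\kappa=O(1)$ with high probability at every fixed noise level. Thus GDA reaches the SDR value, to any fixed error per weight, in $O(\log^5n)$ iterations.

Under the low-noise condition of [1], the theorem also gives a global recovery rate.

**Corollary III.2.** Let $y=Xw^*+e$ with $w^*\in\{\pm1\}^n$, and assume

$$\Gamma=\lambda_{\min}(X^TX)-\|X^Te\|_\infty>0 .$$

Run (1) with $A=X^TX/\kappa$ and $b=X^Ty/\kappa$. On the event (3), the sign of $\sum_{t<T}w_t$ differs from $w^*$ in at most a fraction $2C\delta\kappa/\Gamma$ of the coordinates.

*Proof.* The vector $z^*=w^*(X^Te)/\kappa$ lies in $[-1,1]^n$. It satisfies $S(z^*)w^*=b$ and $S(z^*)\succeq(\Gamma/\kappa)I$. Hence

$$\mathcal L(w,z^*)\ge f(w^*)+(\Gamma/\kappa)\|w-w^*\|^2 .$$

By (3), the time average of $\mathcal L(w_t,z^*)$ is at most $f(w^*)+2C\delta$. By Jensen's inequality, the average iterate is within squared distance $2C\delta\kappa/\Gamma$ of $w^*$. Each wrong sign contributes at least $1/n$ to this squared distance. ∎

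## IV. Maximum Cut and Other Quadratic Constraints

For sparse problems, the error is usually measured against the $\ell_1$ norm of the coefficients [15]. Consider a nonzero objective $w^TQw-2q^Tw$ with $Q$ symmetric. We precondition by row sums, as in [15]:

$$r_i=\sum_j|Q_{ij}|+|q_i|,\qquad R=\sum_ir_i,\qquad \pi_i=\frac{r_i}{2R}+\frac1{2n},$$

$$A=\frac{\operatorname{diag}(\pi)^{-1}Q}{2R},\qquad b=\frac{\operatorname{diag}(\pi)^{-1}q}{2R}.$$

**Theorem IV.1 (Nearly linear time).** After $O(\delta^{-3}\log^5(n/\delta))$ iterations of (1), with probability at least $1-\delta$, the pair $(\hat V,\hat z)$ is a $2C\delta$-solution of SDR. In the original units, its gap is at most $4C\delta R$.

Suppose further that $Q$ is the adjacency matrix of a graph with nonnegative weights, and $q=0$. Let $\zeta_t$ be independent standard Gaussian scalars, independent of the run. Then the cut

$$\operatorname{sign}\Big(\sum_{t<T}\zeta_tw_t\Big)$$

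has expected weight at least $(1-O(\delta))\,\alpha_{GW}$ times the maximum, where $\alpha_{GW}\approx0.878$ is the Goemans–Williamson constant.

Rounding by a running Gaussian sum is taken from [17]. The whole procedure uses $O(n)$ working memory and $\widetilde O\big((n+\operatorname{nnz}(Q))\,\delta^{-3}\big)$ arithmetic operations, where $\operatorname{nnz}$ counts nonzero entries. Up to logarithms, this saves a factor $\delta^{-1/2}$ over [15] and a factor $n^3$ over [17].

The proof of Theorem II.2 does not need the constraints to be diagonal. Let $(\cdot,\cdot)_1,\dots,(\cdot,\cdot)_J$ be positive semidefinite symmetric bilinear forms. Let $\mu_j>0$ be weights that sum to one, and assume

$$\sum_j\mu_j(u,v)_j=\langle u,v\rangle .$$

We impose the constraints $(w,w)_j=1$. Accordingly, $w^2$ now denotes the vector with entries $(w,w)_j$, and multipliers carry the inner product with weights $\mu_j$. The operator $\operatorname{diag}(z)$ is defined by $\langle u,\operatorname{diag}(z)v\rangle=\sum_j\mu_jz_j(u,v)_j$.

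**Theorem IV.2 (General quadratic constraints).** With these conventions, Theorem II.2 holds with the penalty $2\sum_j\mu_j|s_j-1|$ in (3). The parameters do not depend on $J$ or $\mu$.

This covers constant-modulus complex symbols and unit-norm blocks of weights. It also covers every semidefinite program with equality constraints and fixed trace. Indeed, its constraints can be written as the relaxation of $\|w\|^2=1$ and $\langle w,B_jw\rangle=0$, with $\|B_j\|\le1$. One then uses the forms $\langle u,(I\pm B_j)v\rangle$ with equal weights. In this generality the guarantee is the penalized bound (3), and we do not claim exact feasibility.

## V. Binary Robust Linear Regression

The other convex losses in [1] are the Huber, $L_1$ and cross entropy losses of a linear model. They grow at most linearly, and their Lagrangian relaxation has no semidefinite content.

**Proposition V.1.** If $f:\mathbb R^n\to\mathbb R$ is convex and $f(w)=o(\|w\|^2)$ at infinity, then $d^*=\min_{w\in[-1,1]^n}f(w)$.

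*Proof.* If $z_i<0$, then $\mathcal L(\cdot,z)$ tends to $-\infty$ along the $i$th axis. Thus $d^*=\sup_{z\ge0}d(z)$. This is the dual of the convex problem with constraints $w_i^2\le1$, and Slater's condition holds at $w=0$. ∎

For these losses, therefore, $p^*=d^*$ holds only when the box relaxation has a binary minimizer. In particular, the zero-gap clause of [1, Theorem IV.1] needs a further hypothesis. Take $m=n=1$, $X=1$, $w^*=1$, noise $-1/2$ and Huber threshold $1$. The assumptions of that theorem hold, but $p^*=1/8$ and $d^*=0$. This example concerns only the duality gap, and not the existence of a local maximin point.

## VI. Discussion

We showed that perturbed GDA solves the Lagrangian relaxation of every binary quadratic problem, with polylogarithmic dependence on the dimension. Together with Proposition V.1, this identifies the relaxation for each convex loss in [1]. For the squared loss it is SDR, which GDA computes. For the other losses it is a convex problem over a box.

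Our guarantees concern the averaged trajectory of (1) in exact arithmetic. They do not cover the last iterate or the Adam variant used in the experiments of [1]. The constants are far from optimized, and we do not claim that the exponents of $\delta$ and $\beta$ are the best possible.

We leave two questions open. The first is whether a random initial point can replace the ongoing perturbation. The second is what GDA computes for robust losses, where it can settle at a local maximin point whose value exceeds $d^*$.

## Appendix

### Proof for Theorem II.2

Take $c=10^{-12}$ and define

$$h=\lceil160\ell^2/\delta\rceil,\qquad k=\lceil2^{14}\ell\rceil,\qquad H=kh .$$

For $C_0$ large enough, we have $\ell\ge1$, $\epsilon\le\min\{\eta,\delta\}$, and

$$124\,\epsilon Hh\le1,\qquad \max\Big\{n,\ 1+\frac5\epsilon,\ \frac2{\epsilon\delta^2},\ \frac2{\pi_{\min}\eta\sigma\sqrt\epsilon}\Big\}\le e^\ell. \tag{4}$$

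The second bound holds because each entry is $O(\ell^5(\sigma\pi_{\min})^{-4})$, while $\ell\ge C_0\log2$.

We use three elementary facts. First, $\|S_t\|\le3$. Second, clipping is monotone, so

$$\Delta_t:=z_{t+1}-z_t+\epsilon\mathbf 1\ge0,\qquad S_{t+1}=S_t+\operatorname{diag}(\Delta_t)-\epsilon I. \tag{5}$$

In a coordinate that is not clipped, $\Delta_{t,i}=\epsilon w_{t,i}^2$. Third, the optimality condition for a projection gives, for every $z\in[-2,2]^n$,

$$\langle z-z_{t+1},w_t^2-\mathbf 1\rangle\le\frac{\|z-z_t\|^2-\|z-z_{t+1}\|^2}{2\epsilon}. \tag{6}$$

We write $g_t=S_{t+1}w_t-b+\xi_t$.

**Lemma A.1 (Bounded trajectory).** For every realization of the perturbations and all integers $t,t'\ge0$,

$$\|w_t\|^2\le\frac1\epsilon,\qquad \sum_{t<t'}\|w_t\|^2\le\frac{34}\epsilon+18t' .$$

*Proof.* Let

$$U_t=\frac{\|w_t\|^2}{2\eta}+\frac{\|2\cdot\mathbf 1-z_t\|^2}{2\epsilon}.$$

Expand $\|w_t-\eta g_t\|^2$ and apply (6) with $z=2\cdot\mathbf 1$. The terms $\langle2\cdot\mathbf 1-z_{t+1},w_t^2\rangle$ cancel, which leaves

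$$U_{t+1}-U_t\le-\langle w_t,(A+2I)w_t\rangle+\langle b-\xi_t,w_t\rangle+4+\tfrac\eta2\|g_t\|^2 .$$

We have $A+2I\succeq I$, $\|b-\xi_t\|\le2$, $\|g_t\|\le3\|w_t\|+2$ and $\eta\le1/36$. Therefore

$$U_{t+1}-U_t\le-\tfrac12\|w_t\|^2+9. \tag{7}$$

Since $\|w_t\|^2\ge2\eta(U_t-8/\epsilon)$ and $\epsilon\le\eta$, this implies $U_{t+1}\le(1-\eta)U_t+17\eta/\epsilon$. Also $U_0\le17/\epsilon$. Hence $U_t\le17/\epsilon$ for all $t$, and $\|w_t\|^2\le34\eta/\epsilon\le1/\epsilon$. Summing (7) gives the second claim. ∎

Let $\mathcal F_t$ be the $\sigma$-algebra generated by $\xi_0,\dots,\xi_{t-2}$. For $t\ge1$, it determines $z_t$. Conditionally on $\mathcal F_t$, the vector $w_t$ is uniform on a cube of side $2\eta\sigma$.

**Lemma A.2 (One window).** Let $t_0\ge1$ and $a\in[\delta,4]$. Put $N=S_{t_0+h}+(a+\epsilon h)I$. On the event $S_{t_0}+aI\succeq2\epsilon hI$, we have $N\succeq0$ and

$$\mathbb E\big[(I+hN)^{-1}\,\big|\,\mathcal F_{t_0}\big]\preceq\tfrac{15}{16}I .$$

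*Proof.* Condition on $\mathcal F_{t_0}$ and count time from $t_0$. Put $M_t=S_t+aI$ and $D_t=\sum_{j<t}\Delta_j$. The vectors $D_t$ are nondecreasing, and their entries are at most $4+\epsilon h\le5$ for $t\le h$. By (5), $M_t=M_0+\operatorname{diag}(D_t)-\epsilon tI$. Consequently, for $0\le t\le h$,

$$\operatorname{diag}(D_t)+\epsilon I\preceq M_t\preceq N,\qquad M_t\preceq7I. \tag{8}$$

*Step 1: the derivative of the trajectory.* Let $P_{t,i}=1$ if the argument of the clip in (1) lies in $(-2,2)$, and let $P_{t,i}=0$ otherwise. Fix a vector $v$. Define $\dot w_0=v$, $\dot z_0=0$, and

$$\dot z_{t+1}=P_t(\dot z_t+2\epsilon w_t\dot w_t),\qquad \dot w_{t+1}=(I-\eta S_{t+1})\dot w_t-\eta w_t\dot z_{t+1}.$$

We remove a reference growth rate $\alpha=1+\eta a$. Set

$$\theta=\frac\eta\alpha,\qquad x_t=\frac{\dot w_t}{\alpha^t},\qquad y_t=\frac{\dot z_t}{\sqrt\epsilon\,\alpha^{t-1}},\qquad \phi_t=\sqrt\epsilon\,P_tw_t .$$

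Then $x_0=v$, $y_0=0$, $\phi_t^2\le D_{t+1}-D_t$, and

$$y_{t+1}=P_t\big(y_t/\alpha+2\phi_tx_t\big),\qquad x_{t+1}=x_t-\theta\big(M_{t+1}x_t+\phi_ty_{t+1}\big). \tag{9}$$

*Step 2: the mean of $x_h$ is small.* First let $v$ be the $i$th coordinate vector. Vary only the $i$th coordinate of $w_0$, with the later perturbations fixed. All iterates are continuous, piecewise polynomial functions of this coordinate, with finitely many pieces. After subdividing, every $P_t$ is constant on the interior of each piece, and there $\dot w_h$ is the derivative of $w_h$.

Integrate over the interval of length $2\eta\sigma$, and apply Lemma A.1 at both endpoints. This gives $\|\mathbb E\dot w_h\|\le1/(\eta\sigma\sqrt\epsilon)$.

For general $v$, use linearity and $\sum_i|v_i|\le\|v\|/\pi_{\min}$. Since $\alpha^h\ge e^{\eta\delta h/2}\ge e^\ell$, (4) yields

$$\|\mathbb Ex_h\|\le\frac{e^{-\ell}\|v\|}{\pi_{\min}\eta\sigma\sqrt\epsilon}\le\frac12\|v\|. \tag{10}$$

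*Step 3: a bound along each trajectory.* We claim that, for every vector $u$,

$$\|x_h-u\|^2\le\|v-u\|^2+h\langle u,Nu\rangle. \tag{11}$$

Write $M=M_{t+1}$. By (8),

$$\|Mx_t+\phi_ty_{t+1}\|^2\le14\langle x_t,Mx_t\rangle+2\|\phi_ty_{t+1}\|^2,$$

$$2\langle u,Mx_t\rangle\le\tfrac12\langle x_t,Mx_t\rangle+2\langle u,Nu\rangle .$$

Expand $\|x_{t+1}-u\|^2$ using (9), apply these two bounds and $14\theta\le1/2$, and sum over $t<h$. We obtain

$$\|x_h-u\|^2-\|v-u\|^2\le-\theta\sum_{t<h}\langle x_t,M_{t+1}x_t\rangle+2\theta h\langle u,Nu\rangle+\theta\sum_i\pi_iF_i. \tag{12}$$

Here, with the coordinate index $i$ suppressed,

$$F=\sum_{t<h}\big(-2\phi_tx_ty_{t+1}+2u\phi_ty_{t+1}+2\theta\phi_t^2y_{t+1}^2\big).$$

We bound the three parts of $F$ in a fixed coordinate.

For the first part, we have

$$2\phi_tx_ty_{t+1}\ge\tfrac12(y_{t+1}^2-y_t^2).$$

Indeed, if $P_t=1$, the left side equals $y_{t+1}^2-y_ty_{t+1}/\alpha$, and $\alpha\ge1$. If $P_t=0$, then $y_{t+1}=0$. Summing and using $y_0=0$ shows that the first part of $F$ is nonpositive.

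For the other two parts, define

$$\mathcal E=\sum_{t<h}(D_{t+1}+\epsilon)x_t^2,\qquad Y=\max_{t\le h}|y_t| .$$

By (9), $Y\le2\sum_{t<h}|\phi_tx_t|$. The Cauchy–Schwarz inequality and (4) give

$$Y^2\le4\mathcal E\sum_{t<h}\frac{D_{t+1}-D_t}{D_{t+1}+\epsilon}\le4\mathcal E\log\Big(1+\frac5\epsilon\Big)\le4\ell\mathcal E .$$

Since $\sum_{t<h}\phi_t^2\le D_h\le5$, the second part of $F$ is at most

$$2|u|\sqrt{hD_h}\,Y\le\tfrac12\mathcal E+8\ell hD_hu^2 .$$

The third part is at most $10\theta Y^2\le40\theta\ell\mathcal E\le\mathcal E/2$. Altogether,

$$F_i\le\mathcal E_i+8\ell hD_{h,i}u_i^2 .$$

By (8), we have $\sum_i\pi_i\mathcal E_i\le\sum_{t<h}\langle x_t,M_{t+1}x_t\rangle$ and $\operatorname{diag}(D_h)\preceq N$. The right side of (12) is thus at most $\theta(2+8\ell)h\langle u,Nu\rangle$. As $\theta(2+8\ell)\le1$, this proves (11).

*Step 4: combining the estimates.* Inequality (11) holds for all $u$ on each trajectory, so $u$ may depend on the trajectory. Choose $u=(I+hN)^{-1}v$. Then

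$$
\begin{aligned}
\|x_h-v\|^2&\le2\|x_h-u\|^2+2\|u-v\|^2\\
&\le4\big(\|v-u\|^2+h\langle u,Nu\rangle\big)\\
&=4\big(\|v\|^2-\langle v,(I+hN)^{-1}v\rangle\big).
\end{aligned}
$$

By (10) and Jensen's inequality, $\mathbb E\|x_h-v\|^2\ge\|v\|^2/4$. Therefore $\mathbb E\langle v,(I+hN)^{-1}v\rangle\le\frac{15}{16}\|v\|^2$ for every fixed $v$. ∎

We next recall the matrix Azuma inequality [22, Theorem 7.1]. Let $G_1,\dots,G_k$ be an adapted sequence of symmetric $n\times n$ matrices with zero conditional means and $G_j^2\preceq I$. Then, for $r\ge0$,

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_jG_j\Big)\ge r\Big)\le ne^{-r^2/(8k)} .$$

It applies to our self-adjoint operators after passing to an orthonormal basis.

**Lemma A.3 (Many windows).** Let $t_0\ge1$ and $a\in[\delta,4]$. On the event $S_{t_0}+aI\succeq2\epsilon HI$, with probability at least $1-e^{-\ell}$ given $\mathcal F_{t_0}$,

$$S_{t_0+H}+(a-\epsilon H)I\succeq2\epsilon HI .$$

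*Proof.* By (5), the hypothesis of Lemma A.2 holds surely at each time $t_0+jh$ with $0\le j<k$. For $1\le j\le k$, let

$$K_j=\big(I+h(S_{t_0+jh}+(a+\epsilon h)I)\big)^{-1}.$$

Then $0\preceq K_j\preceq I$, and $K_j$ is $\mathcal F_{t_0+jh}$-measurable. Its conditional mean given $\mathcal F_{t_0+(j-1)h}$ is at most $\frac{15}{16}I$.

Apply the Azuma inequality to the centered $K_j$, with $r=k/32$. Except with probability $ne^{-k/2^{13}}\le e^{-\ell}$, we get $\frac1k\sum_jK_j\preceq\frac{31}{32}I$.

By (5), and because inversion reverses the positive definite order, every $K_j$ satisfies

$$K_j\succeq\big(I+h(S_{t_0+H}+(a+\epsilon H)I)\big)^{-1}.$$

The operator on the right is therefore at most $\frac{31}{32}I$. Using (4),

$$S_{t_0+H}+(a+\epsilon H)I\succeq\frac1{31h}I\succeq4\epsilon HI .\qquad∎$$

**Proof of (2).** Put $a_j=\max\{\delta,4-j\epsilon H\}$. We have $S_1+a_0I\succeq I\succeq2\epsilon HI$ and $a_{j+1}\ge a_j-\epsilon H$. Apply Lemma A.3 repeatedly. With probability at least $1-Te^{-\ell}$,

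$$S_{1+jH}+a_jI\succeq2\epsilon HI\qquad\text{whenever }1+jH\le T .$$

For such $j$ and $1+jH\le t\le(j+1)H$, (5) gives $S_t\succeq-(a_j-\epsilon H)I$. Moreover, $a_j-\epsilon H\le\max\{\delta,4-\epsilon t\}$. The case $t=0$ follows from $\|S_0\|\le3$.

**Proof of (3).** The rest of the argument is deterministic on the event (2). Write $\lambda_t=\max\{\delta,4-\epsilon t\}$ and $\mathcal L_t=\mathcal L(w_t,z_t)$. Fix $v\in\mathbb R^n$ and put $e_t=w_t-v$. Since $\mathcal L$ is quadratic in $w$,

$$
\mathcal L(w_t,z_{t+1})-\mathcal L(v,z_{t+1})
=\frac{\|e_t\|^2-\|e_{t+1}\|^2}\eta+\eta\|g_t\|^2-2\langle\xi_t,e_t\rangle-\langle e_t,S_{t+1}e_t\rangle. \tag{13}
$$

We first bound $\eta\|g_t\|^2$. The descent step satisfies

$$\mathcal L_{t+1}-\mathcal L(w_t,z_{t+1})\le-2\eta\|g_t\|^2+2\eta\sigma\|g_t\|+3\eta^2\|g_t\|^2\le-\tfrac32\eta\|g_t\|^2+4\eta\sigma^2 .$$

The ascent step satisfies

$$\mathcal L(w_t,z_{t+1})-\mathcal L_t=\langle\Delta_t-\epsilon\mathbf 1,w_t^2-\mathbf 1\rangle\le\langle\Delta_t,w_t^2\rangle+\epsilon .$$

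Together they give

$$\eta\|g_t\|^2\le\tfrac23(\mathcal L_t-\mathcal L_{t+1})+\tfrac23\langle\Delta_t,w_t^2\rangle+\delta .$$

The term $\langle\Delta_t,w_t^2\rangle$ can be large when a multiplier jumps. The same jump adds curvature, since (2) and (5) imply

$$-\langle e_t,S_{t+1}e_t\rangle\le-\langle\Delta_t,e_t^2\rangle+(\lambda_t+\epsilon)\|e_t\|^2 .$$

We have $\frac23w_t^2-e_t^2\le2v^2$ entrywise, and $-2\langle\xi_t,e_t\rangle\le\delta(1+\|e_t\|^2)$. The right side of (13) is therefore at most

$$\frac{\|e_t\|^2-\|e_{t+1}\|^2}\eta+\tfrac23(\mathcal L_t-\mathcal L_{t+1})+2\langle\Delta_t,v^2\rangle+(\lambda_t+2\delta)\|e_t\|^2+2\delta .$$

We sum over $t<T$ and use the following bounds.

- $\|e_0\|^2/\eta\le2(1+\|v\|^2)/\epsilon$.
- $|\mathcal L_t|\le7/\epsilon$, by Lemma A.1.
- $\sum_{t<T}\Delta_t\le(4+\epsilon T)\mathbf 1$.
- $\sum_{t<T}(\lambda_t+2\delta)\|e_t\|^2=O(1/\epsilon+\delta T)(1+\|v\|^2)$. Here $\lambda_t\le4$ always, $\lambda_t=\delta$ for $t\ge4/\epsilon$, and we apply Lemma A.1 with $t'=\lceil4/\epsilon\rceil$ and with $t'=T$.

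Finally, (6) gives $\sum_{t<T}\big(\mathcal L(w_t,z)-\mathcal L(w_t,z_{t+1})\big)\le8/\epsilon$ for every $z\in[-2,2]^n$. Since $T\ge1/(\epsilon\delta)$, there is an absolute constant $C$ such that

$$\frac1T\sum_{t<T}\mathcal L(w_t,z)\le\mathcal L(v,\bar z)+C\delta(1+\|v\|^2)=\mathcal L(v,\bar z+C\delta\mathbf 1)+2C\delta .$$

This holds for all $v$ and all $z\in[-2,2]^n$ simultaneously. Maximizing over $z$ and taking the infimum over $v$ gives (3). ∎

### Proof for Theorem III.1

Here $\|A\|\le\beta$, $\|b\|\le\beta$, and $f(w)=\frac\beta{\kappa n}(\|Xw-y\|_2^2-\|y\|_2^2)$. Let

$$\rho^2=\frac1T\sum_{t<T}\|w_t-\hat w_t\|^2=\sum_i\pi_i(\sqrt{s_i}-1)^2\le\sum_i\pi_i|s_i-1| .$$

By convexity, $f(\hat w_t)\le f(w_t)+2\langle A\hat w_t-b,\hat w_t-w_t\rangle$. The time average of $\|\hat w_t\|^2$ is one. Hence the Cauchy–Schwarz inequality gives

$$\mathbb Ef(\hat V)\le\bar f+4\beta\rho\le\bar f+2\rho^2+2\beta^2 .$$

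By (3), the right side is at most $d(\hat z)+(2C+2)\beta^2$. Multiplying by $\kappa n/\beta$ returns to the original units. ∎

### Proof for Theorem IV.1

The operator $A$ is self-adjoint and its absolute row sums are at most one, so $\|A\|\le1$. Also $|b_i|\le1$, and $f(w)=(w^TQw-2q^Tw)/(2R)$.

The first and second moments of $\hat V$ lie in $[-1,1]$. Normalization therefore changes the $(i,j)$ second moment of the trajectory by at most

$$|1-\sqrt{s_is_j}|\le|s_i-1|+|s_j-1| .$$

It changes the $i$th mean by at most $|s_i-1|$. Hence

$$\mathbb Ef(\hat V)-\bar f\le\frac1R\sum_ir_i|s_i-1|\le2\sum_i\pi_i|s_i-1| .$$

The first claim now follows from (3).

For a graph, the weight of a cut $x$ is $(R-x^TQx)/4$, and the maximum weight $\mathrm{OPT}$ is at least $R/4$. Let $W=\frac1T\sum_{t<T}\hat w_t\hat w_t^T$. On the event (3), using $d(\hat z)\le p^*$,

$$\tfrac14\big(R-\operatorname{tr}(QW)\big)\ge\mathrm{OPT}-C\delta R\ge(1-4C\delta)\,\mathrm{OPT}.$$

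Given the trajectory, $\sum_t\zeta_tw_t$ has the same signs as $T^{-1/2}\sum_t\zeta_t\hat w_t$, which is distributed as $\mathcal N(0,W)$. By [2], these signs separate $i$ and $j$ with probability at least $\alpha_{GW}(1-W_{ij})/2$. Sum over the edges. The event that (3) fails costs at most a further factor $1-\delta$. ∎

### Proof for Theorem IV.2

Outside Lemma A.2, the proof of Theorem II.2 uses only the following properties of the constraints:

- $\operatorname{diag}(\mathbf 1)=I$, and $\operatorname{diag}(z)\succeq0$ whenever $z\ge0$.
- $\langle w,\operatorname{diag}(z)w\rangle=\langle z,w^2\rangle$.
- $w^2\ge0$ and $\frac23w^2-(w-v)^2\le2v^2$.

All of them hold for positive semidefinite forms with $\sum_j\mu_j(\cdot,\cdot)_j=\langle\cdot,\cdot\rangle$.

In Lemma A.2, let $\phi_{t,j}=\sqrt\epsilon P_{t,j}w_t\in\mathbb R^n$. In the $j$th coordinate, read every product of two of $\phi_t,x_t,u$ as the form $(\cdot,\cdot)_j$, and read $|u|$ as $(u,u)_j^{1/2}$. The vector $\phi_ty_{t+1}$ in (9) becomes the vector $\psi_t$ defined by

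$$\langle\psi_t,u\rangle=\sum_j\mu_jy_{t+1,j}(\phi_{t,j},u)_j\qquad\text{for all }u.$$

The Cauchy–Schwarz inequality gives

$$\|\psi_t\|^2\le\sum_j\mu_jy_{t+1,j}^2(\phi_{t,j},\phi_{t,j})_j .$$

Thus (12) holds with weights $\mu_j$. The bounds on $F_j$ use only the recursion for $y$, the inequality $(\phi_{t,j},\phi_{t,j})_j\le\Delta_{t,j}$, and the Cauchy–Schwarz inequality for $(\cdot,\cdot)_j$. Steps 2 and 4 are unchanged. ∎
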